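# The recovery threshold of $L^\gamma$-PageRank on the dense Planted Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** $L^\gamma$-PageRank replaces the graph Laplacian in semi-supervised PageRank with its $\gamma$-th power. It was observed to improve classification near the detectability transition of the Planted Partition. We determine how far tuning can take its largest-score classification rule on dense graphs. The setting is two equal classes on $N$ nodes, constant edge density, and $m=N^{1-\beta}$ random labels per class, with $0<\beta<1$. For signal-to-noise ratios $\lambda^2=O(\log N)$, we prove a sharp threshold at $\lambda^2=2\log(N/m)$. Below it, every power and regularization parameter chosen before the labels are drawn is asymptotically no better than guessing. Above it, an explicit power of order $\sqrt{N\log N}$, with small regularization, classifies almost every node correctly. Any fixed power, PageRank included, needs $\lambda^2$ of order at least $N/m$, while the partition is detectable once $\lambda^2>1$. Large powers thus give an exponential gain, but no such tuning comes within a constant factor of detectability.

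## 1 Introduction

### 1.1 Context

PageRank is a standard tool for classifying the nodes of a graph from a few labeled examples. Bautista, Abry and Gonçalves [1] replaced the combinatorial Laplacian $L$ in PageRank with a power $L^\gamma$. They proved that squaring $L$ lowers the generalized Cheeger ratio of a planted class. In their simulations, larger powers improved classification further as the Planted Partition approached its detectability transition. This raises the question of whether a well-tuned power reaches that transition.

### 1.2 Related works

Laplacian powers were used earlier by Zhou and Belkin [2]. PageRank on block models is analyzed in [3, 4], and reweighted random walks in [5]. Ghandali [6] notes that PageRank gives too little weight to long walks in sparse block models. These block-model analyses concern random walks and do not cover the signed operator of [1]. For diverging degrees, the detectability threshold is $\lambda=1$ [7].

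The obstruction we find is related to an observation of von Luxburg, Belkin and Bousquet [8]: unnormalized spectral clustering can fail when the informative eigenvalue falls within the range of the degrees. Extreme eigenvalues of random Laplacians are studied in [9, 10], and their bulk in [11, 12]. Such spectral information does not settle our question. Noise concentrated on few nodes need not harm a classifier, and the normalization of [1] does not commute with $L$. We borrow the cavity method from random matrix theory, and the use of nearly sparse vectors with small-ball bounds from Rudelson and Vershynin [13]. We know of no earlier recovery threshold for tuned $L^\gamma$-PageRank.

### 1.3 Goals, contributions and outline

For the dense two-class model with polynomially few labels, we show that the largest-score rule of [1] has threshold $\lambda^2=2\log(N/m)$ under the best label-independent tuning. The main part is the lower bound, which puts no restriction on the size of either parameter. We do not treat sparse graphs or the single-class sweep-cut, both used in the simulations of [1].

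Section 2 sets up the model and recalls known facts. Section 3 states the threshold and the lemmas behind it. Proofs are in Appendix A.

## 2 State of the art

### 2.1 Preliminaries

Fix $p,\beta\in(0,1)$. The graph $G$ has $N=2n$ nodes and adjacency matrix $W$. The class vector $\sigma\in\{\pm1\}^N$ is uniform among balanced vectors. Given $\sigma$, edges appear independently with probabilities
$$p_{in},\,p_{out}=p\pm\lambda\sqrt{p(1-p)/N},\qquad \lambda\ge0 .$$
From each class we draw $m=N^{1-\beta+o(1)}$ labeled nodes, uniformly and with replacement. The vector $y$ counts these draws, with the sign of their class.

Let $L=D-W$ and $D_\gamma=\operatorname{diag}(L^\gamma)$. The multi-class rule of [1] gives each node the class with the largest score. With two classes, it returns
$$\hat S=\{u: f_u>0\},\qquad f=\mu\,(L^\gamma D_\gamma^{-1}+\mu I)^{-1}y .$$
Its *accuracy*, the fraction of correctly classified nodes, is $\frac12+\sigma(\hat S)/N$.

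We write $\ell=\sqrt{2\log N}$, $v=\sigma/\sqrt N$, $\epsilon=m/n$ and $P=I-\mathbb 1\mathbb 1^T/N$. The projection on the coordinates in $E$ is $I_E$, and $\langle H\rangle=(I+H^2)^{1/2}$. Unmarked norms are Euclidean or operator norms, also inside $O(\cdot)$ and $o(\cdot)$. Positive constants $c,C$ may change from line to line.

Since $\mathbb Ey=\epsilon\sigma$ and $\operatorname{Cov}y\preceq\epsilon P$, any matrix $H$ that does not depend on the labels satisfies
$$\mathbb E\|Hy\|^2\le\epsilon\|H\|_F^2+\epsilon^2N\|Hv\|^2. \tag{1}$$

### 2.2 Random Laplacians

Put
$$X=\frac{W-p(\mathbb 1\mathbb 1^T-I)}{\sqrt{Np(1-p)}},\qquad Z=\operatorname{diag}(X\mathbb 1),\qquad M=Z-X,\qquad \eta=\sqrt{\frac{1-p}{Np}} .$$
Then $M\mathbb 1=0$ and $L=Np(P+\eta M)$. Define $t=\gamma\eta$, $a(\theta)=(1+\eta\theta)^\gamma$, and
$$A=(L/Np)^\gamma=a(M)P,\qquad \Gamma=\operatorname{diag}A,\qquad B=\mu\Gamma,\qquad K=(A+B)^{-1}.$$
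The vector $q=Ky$ has the same signs as $f=Bq$. For $\theta=O(\ell)$ we have $(\log a)'(\theta)=t(1+O(\eta\ell))$.

Couple $G$ with an Erdős–Rényi graph $G_0\sim G(N,p)$, independent of $\sigma$, by thresholding the same uniform variables. Define $X_0,Z_0,M_0$ from $G_0$ in the same way. For $\lambda=O(\ell)$, the following standard facts hold with high probability.

- **(F1)** $\|X_0\|\le3$, $\|Z-Z_0\|+\|M-M_0+\lambda vv^T\|\le N^{-1/4+o(1)}$, and $\|M_0^jv\|\le C$ for $j\le3$. These are the Wigner norm bound, matrix Bernstein, and Chebyshev's inequality over $\sigma$.
- **(F2)** $\max|Z_u|\le\ell+1$, and $N^{-1}\sum_ue^{\tau|Z_u|}\le e^{C(1+\tau^2)}$ for all $\tau\ge0$. The number of nodes with $\pm Z_u\ge x$ is $N^{1+o(1)}e^{-x^2/2}$, uniformly for $0\le x\le\ell-1$. The values $Z_u$ within $2/\ell$ of the maximum are $\ell^{-5/4}$-separated [14, Ch. 3].
- **(F3)** The empirical spectral laws of $M_0$ and $M$ converge to the free convolution $\rho$ of the semicircle and standard Gaussian laws [11]. By [15], $\rho$ has a continuous, everywhere positive density, and $s(\zeta)=\int(\theta-\zeta)^{-1}d\rho(\theta)$ is bounded and continuous up to the real axis.
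- **(F4)** If $\ell^{-4}\le\delta\le1/2$ and $|E|\le\delta N$, then $\|(X_0)_{EE}\|+\|(X_0^2)_{EE}-I\|\le C\sqrt{\delta\log(1/\delta)}$. This is the usual net argument for restricted isometries.

Let $\Pi_x^\pm=1(\pm M\ge x)$ have rank $k^\pm(x)$. Weyl's inequality and interlacing give $\|M\|\le C\ell$ and
$$N^{-1}\operatorname{tr}e^{\tau|M|}\le e^{C(1+\tau^2)},\qquad k^\pm(x)=N^{o(1)}\big(1+Ne^{-x^2/2}\big). \tag{2}$$
The second estimate holds uniformly over $x\ge0$ with $k^\pm(x)\ge1$, a range that includes $x\le\ell-5$.

We also use two probability inequalities.

- **Kolmogorov–Rogozin** [16]. Suppose $k$ of the terms in a sum of independent variables each give mass at most $1-c$ to every interval of length $r$. Then the sum gives mass at most $CR/(r\sqrt{ck})$ to every interval of length $R\ge r$.
- **Read-two Chernoff** [17]. Suppose $k$ indicators are functions of independent variables, each of which affects at most two indicators. Then their sum exceeds its mean by $\kappa k$ with probability at most $e^{-\kappa^2k}$.

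## 3 The limits of $L^\gamma$-PageRank

### 3.1 The threshold

**Theorem 1.** *In the model of Section 2.1, let $\lambda^2=(2\alpha+o(1))\log N$ with $\alpha\ge0$ fixed.*

*(i) Let $\alpha<\beta$. Let $\gamma,\mu>0$ be arbitrary functions of $N$, the graph and the true partition. Then the accuracy tends to $1/2$ in probability.*

*(ii) Let $\alpha>\beta$ and $\gamma=\sqrt{\dfrac{pN\log(N/m)}{2(1-p)}}$. If $\mu=\mu_N$ tends to zero fast enough, the accuracy tends to $1$ in probability.*

See Appendices A.7 and A.8. Part (i) includes every constant $\lambda$. By a union bound, it also covers choosing the best pair $(\gamma,\mu)$ from a grid of bounded size after seeing the results.

**Proposition 1.** *If $\gamma>0$ is fixed and $\lambda^2=o(N/m)$, the accuracy tends to $1/2$ in probability, for any choice of $\mu$.*

See Appendix A.9.

**Remark 1.** The iterated operator $\mu((LD^{-1})^k+\mu I)^{-1}$, which [1] attributes to [2], does not have this barrier. As $\mu\to0$ and then $k\to\infty$, it reduces to normalized spectral clustering, with the labels fixing the sign. By the Davis–Kahan theorem, that has accuracy tending to $1$ in the range of Theorem 1 whenever $\lambda\to\infty$.

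**Discussion.** Here is a heuristic for the constant. The planted direction lies near $-\lambda$ in the spectrum of $M$. About $Ne^{-\lambda^2/2}$ low-degree nodes create eigenvalues below it, and a low-pass filter cannot reject them. Their noise overwhelms the labels when $Ne^{-\lambda^2/2}\gg m$. The lemmas below lead to a proof for the signs of the scores.

### 3.2 Uninformative score vectors

The proof of part (i) uses countably many events concerning $(G,G_0,\sigma)$, each of probability tending to one. Passing to a subsequence, we fix graphs and partitions for which each event eventually holds. Then $\gamma$ and $\mu$ are deterministic, and we may pass to further subsequences freely. All objects below are sequences indexed by $N$.

**Definition 1.**

- A set, vector or matrix is *short* if a program of $o(N)$ bits prints it on input $G_0$.
- A vector is *negligible* if, for each $\kappa>0$, only $o(N)$ entries exceed $\kappa$ in modulus. It is *tight* if the fraction exceeding $R$ vanishes as $N\to\infty$ and then $R\to\infty$. For matrices, these terms refer to singular values.
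- A vector or matrix is *blind* if it is the sum of a short one and a negligible one.
- A vector is *diffuse* if the largest fraction of its entries in an interval of length $\kappa$ vanishes as $N\to\infty$ and then $\kappa\to0$.
- A matrix $H$ is *moderate* if $\|H\|\le N^{o(1)}$ and $N^{-1}\operatorname{tr}|H|^j$ is bounded for each $j$.

Sets of size $o(N)$ and integer vectors of $\ell_1$-norm $o(N)$, including $y$, are short, since there are only $e^{o(N)}$ of them. Matrices of rank $o(N)$ are negligible, so $M$ is tight and blind.

Negligible matrices form an ideal in the algebra of tight matrices. Hence tight blind matrices are closed under sums and products and, by polynomial approximation, under continuous functions of symmetric matrices. The function may be singular at a point near which the spectrum has vanishing mass. This covers tight inverses and the projections $1(M<x)$.

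By Hölder's inequality, moderate matrices form an algebra. A moderate blind matrix is within $o(\sqrt N)$, in Frobenius norm, of a short matrix of norm $N^{o(1)}$. To see this, cap the singular values of its short approximant at a slowly growing level. In particular, its diagonal is blind.

**Lemma 1.** *If $f$ is blind and diffuse, then $\sigma(\{f>c_N\})=o(N)$ for any thresholds $c_N$. The same holds in probability for random $f$.*

The next two lemmas verify these hypotheses in the tails and in the bulk of the spectrum.

**Lemma 2.** *Let $x\to\infty$, $\|\langle M\rangle^{-2}f\|=\sqrt N$ and $w_j=M^{-j}1(|M|\ge x)f$. Suppose that $\|1(|M|<x)f\|=o(\sqrt N)$ and $\lambda v^Tw_j=o(\sqrt N)$ for $j=1,2,3$. Then $f$ is blind, and every interval of fixed length $\kappa$ contains at most $(C\kappa+o(1))N$ of its entries.*

**Lemma 3.** *Let $H$ be moderate, blind and independent of the labels. Suppose that for each $\kappa>0$ there is $c>0$ with the following property. For all but a fraction $\kappa$ of the pairs $(u,u')$, the vector $h=H^T(e_u-e_{u'})$ satisfies $\|I_{E^c}h\|\ge c$ whenever $|E|\le cN$. Then $Hy/\sqrt\epsilon$ is blind and diffuse in probability.*

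See Appendices A.1–A.3.

### 3.3 Eigenvectors and generalized degrees

The first lemma here is an uncertainty principle: a nearly sparse vector has weight in every part of the spectrum.

**Lemma 4.** *Let $g_1,g_2$ be linearly independent continuous real functions of compact support. There are $C,\delta>0$ such that, for large $N$, all $|E|\le\delta N$ and all vectors $f_1,f_2$,*
$$\sum_i\|\langle M\rangle^{-1}f_i\|\le C\Big(\|g_1(M)f_1+g_2(M)f_2\|+\sum_i\|I_{E^c}f_i\|\Big).$$

By absorbing the error on the left, we may replace $g_i$ by functions that converge to it uniformly and have a common compact support. Taking $f_2=0$ gives, for each fixed interval $J$,
$$\|\langle M\rangle^{-1}f\|\le C_J\big(\|1_J(M)f\|+\|I_{E^c}f\|\big),\qquad |E|\le\delta_JN. \tag{3}$$

**Lemma 5.** *The following bounds hold uniformly.*

*(a) If $g\ge0$ is nondecreasing and $h\ge0$ is nonincreasing, then $\sum_u g(M)_{uu}h(M)_{uu}\le N^{-1+o(1)}\operatorname{tr}g(M)\operatorname{tr}h(M)$.*

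*(b) If $g$ is supported in $[-C\ell,C\ell]$, then $\|g(M)v\|_\infty\le N^{-1/2+o(1)}\|g\|_{C^3}$.*

*(c) If $x\ge\lambda+\ell^{2/3}$, then $\|\Pi_x^-v\|^2\le N^{o(1)}e^{-x^2/2}$. Also $M\succeq-\max(\lambda,\ell)-o(\ell)$.*

*(d) If $x\ge1$, then $\lambda\|M\Pi_x^+v\|\le C/x$.*

**Lemma 6.** *Let $t\to\infty$ and $d=N^{-1}\operatorname{tr}(A\langle M\rangle^{-2})$. Then $\Gamma/d$ is blind, and both $\Gamma/d$ and its inverse are tight.*

See Appendices A.4–A.6.

## 4 Conclusion

In the dense two-class model, tuning the power reduces the signal-to-noise ratio needed by the largest-score rule from at least order $N/m$ to $2\log(N/m)$. No label-independent tuning improves that constant. The critical window, the sparse model and the single-class sweep-cut are left open.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Given $G_0$, Hoeffding's inequality gives $\Pr(|\sigma(T)|>\kappa N)\le2e^{-\kappa^2N/2}$ for each fixed set $T$. There are at most $2^{1+\kappa^2N/2}$ programs of at most $\kappa^2N/2$ bits. So we may assume that every short set satisfies $\sigma(T)=o(N)$.

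Let $g$ be short with $f-g$ negligible. The set $\{g>c_N\}$ is determined by $g$ and its cardinality, so it is short. It differs from $\{f>c_N\}$ only where $|f_u-g_u|>\kappa$ or $|f_u-c_N|\le\kappa$. Let $N\to\infty$ and then $\kappa\to0$. ∎

### A.2 Proof of Lemma 2

We have $\|w_2\|\sim\sqrt N$ and $\|w_1\|\le C\ell\sqrt N$. By (F1), the four vectors
$$f-M_0w_1,\qquad w_1-M_0w_2,\qquad w_2-M_0w_3,\qquad w_3$$
have norm at most $\kappa_N\sqrt N$, with $\kappa_N\to0$. Choose $R\to\infty$ with $R^3\kappa_N\to0$. Put $T=\{|Z_u|>R\}$ and $U=T^c$. Then $|T|\le Ce^{-R}N$ and $\|I_UM_0\|\le R+4$.

For $j=1,2$, round $I_Tw_j$ to the nearest integer vector $z_j$. Cauchy–Schwarz gives $\|z_2\|_1=o(N)$. Since $w_1=Zw_2+O(\sqrt N)$ and $\sum_{T}Z_u^2=o(N)$, it also gives $\|z_1\|_1=o(N)$. Define
$$z=I_UM_0z_2,\qquad g=I_UM_0(z_1+z).$$
Successive substitution gives
$$\|w_2-z_2\|=o(\sqrt N/R^2),\qquad \|w_1-z_1-z\|=o(\sqrt N/R),\qquad \|I_Uf-g\|=o(\sqrt N).$$
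The triple $(T,z_1,z_2)$ is short, so $f$ is blind.

For the second claim, fix a deterministic triple with $z_1,z_2$ supported on $T$, $\|z_2\|\ge\sqrt N/2$, and $|T|,\|z_1\|_1,\|z_2\|_1\le\delta N$. The entries $z(u)=-(X_0z_2)_u$, $u\in U$, are independent and centered. They have variance at least $1/4$ and bounded kurtosis. So, except with probability $e^{-cN}$, at least $cN$ of them exceed $c$ and at least $cN$ are below $-c$.

Condition on the edges meeting $T$. For $u\in U$,
$$g_u=\mathrm{const}_u+\sum_{w\in U}(X_0)_{uw}\,(z(u)-z(w)),$$
and at least $cN$ coefficients have modulus at least $c$. By Kolmogorov–Rogozin, $g_u$ lies in a given interval of length $\kappa$ with probability at most $C\kappa$. Each edge affects two entries. So the interval contains more than $(C+1)\kappa N$ of these entries with probability at most $e^{-\kappa^2N}$.

Polynomially many intervals suffice, and the number of triples is $e^{o_\delta(1)N}$. A union bound with $\delta$ small proves the claim for $g$, and hence for $f$. ∎

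### A.3 Proof of Lemma 3

Take a short $H_0$ with $\|H_0\|\le N^{o(1)}$ and $\|H-H_0\|_F^2=o(N)$. By (1), $\mathbb E\|(H-H_0)y\|^2=o(\epsilon N)$. This proves blindness.

Averaged over pairs, $\|h\|^2$ is bounded and $(h^T\mathbb 1)^2/N+(h^Tv)^2\le N^{-1+o(1)}$. Discard a further fraction $\kappa$ of the pairs. For the remaining ones, the entries of $\sqrt Nh$ have bounded mean square, and their mean on each class is $o(1)$.

We claim that there is $c'>0$ such that, for each remaining pair, on at least one class, no interval of length $c'$ holds more than a fraction $1-c'$ of these entries. Otherwise, along some sequence of pairs, the entries concentrate at a constant on each class. Uniform integrability forces both constants to be zero. Then $\|I_{E^c}h\|\to0$ for some $|E|=o(N)$, contrary to the hypothesis.

Kolmogorov–Rogozin, applied to the $m$ draws from that class, gives $\Pr(|h^Ty|\le\kappa'\sqrt\epsilon)\le C_\kappa\kappa'$. So the expected fraction of pairs of entries of $Hy/\sqrt\epsilon$ within distance $\kappa'$ is at most $2\kappa+C_\kappa\kappa'$. This proves diffuseness. ∎

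### A.4 Proof of Lemma 4

It suffices to treat $|E|=o(N)$, with a constant that does not depend on the sequence of sets. Put $F=E^c$ and $Y=(X_0)_{FE}$, and fix a non-real $\zeta$. We have $(M_0)_{FF}=M'+\operatorname{diag}(Y\mathbb 1)$, where $M'$ depends only on edges inside $F$. Also $\|Y\mathbb 1\|_1\le3\sqrt{N|E|}=o(N)$.

Round $\operatorname{diag}(Y\mathbb 1)$ to multiples of a fixed $\kappa$, obtaining $V$. There are $e^{o(N)}$ possible pairs $(E,V)$. For each fixed pair, $Q=(M'+V-\zeta)^{-1}$ is independent of $Y$. For a fixed unit vector $f$, the entries of $Yf$ are independent, centered and sub-Gaussian, with variance $1/N$. The Hanson–Wright and Hoeffding inequalities give
$$|f^TY^TQYf-N^{-1}\operatorname{tr}Q|\le\kappa,\qquad |f^TY^TQv_F|\le\kappa,$$
except with probability $e^{-cN}$. Take a union bound over the pairs and over a $1/4$-net of vectors $f$, and then let $\kappa\to0$. For $Q=((M_0)_{FF}-\zeta)^{-1}$, (F3) and interlacing yield
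$$Y^TQY=s(\zeta)I+o(1),\qquad Y^TQv_F=o(1).$$

Let $R_0=(M_0-\zeta)^{-1}$. The Schur complement formula and (F4) give
$$(R_0)_{EE}=(Z_E-\zeta-s(\zeta)+o(1))^{-1},\qquad (R_0v)_E=(R_0)_{EE}(v_E+Y^TQv_F).$$
In particular, $\langle Z_E\rangle(R_0v)_E\to0$. Adding $-\lambda vv^T$ to $M_0$ changes $R_0$ by a multiple of $R_0vv^TR_0$. The coefficient is at most $1/|\operatorname{Im}v^TR_0v|$ in modulus, which is bounded because $\|M_0v\|\le C$.

Let $\rho_z$ be the probability measure with Stieltjes transform $(z-\zeta-s(\zeta))^{-1}$. With (F1), we have proved
$$\Big\|\langle Z_E\rangle\Big[g(M)_{EE}-\operatorname{diag}\Big(\int g\,d\rho_{Z_u}\Big)\Big]\langle Z_E\rangle\Big\|\to0 \tag{4}$$
for $g(\theta)=(\theta-\zeta)^{-1}$. The imaginary part at $\zeta=i$ shows that $\langle Z_E\rangle(\langle M\rangle^{-2})_{EE}\langle Z_E\rangle$ is bounded.

Now let $g$ be continuous with compact support. Approximate $\langle\theta\rangle^2g$ uniformly by combinations of functions $(\theta-\zeta)^{-1}$ with $\zeta\ne\pm i$, and use partial fractions. The error in $g$ is at most a small multiple of $\langle\theta\rangle^{-2}$, so (4) extends to $g$.

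The density of $\rho_z$ is $\rho(\theta)/|z-\theta-s(\theta)|^2$. This is at least $c\langle z\rangle^{-2}$ on each compact set. Apply (4) to the products $g_ig_j$ and use linear independence. For $f_i$ supported on $E$, this gives
$$\|g_1(M)f_1+g_2(M)f_2\|^2\ge c\sum_i\|\langle Z\rangle^{-1}f_i\|^2\ge c'\sum_i\|\langle M\rangle^{-1}f_i\|^2 .$$
The general case follows from the triangle inequality. ∎

### A.5 Proof of Lemma 5

Let $M^{(u)}$ be the matrix $M$ built from $G-u$, with the same scaling. It differs from the corresponding minor of $M$ by $O(N^{-1/2})$. Let $\xi$ be the off-diagonal part of row $u$ of $X$, and let primes denote deletion of coordinate $u$.

Given $\sigma$, the vector $\xi$ is independent of $M^{(u)}$. Moreover $\|\xi\|\le C$ and $\|\mathbb E\xi\|\le\lambda/\sqrt N$. By Hoeffding's inequality, we may assume $|\xi^T\phi|\le C\ell/\sqrt N$ for all $u$, all $\phi$ in an eigenbasis of $M^{(u)}$, and all $\phi=e^{i\tau M^{(u)}}v'$ with $|\tau|\le N$.

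**(a)** We first show that
$$(\Pi_x^\pm)_{uu}\le N^{-1+o(1)}k^\pm(x)\qquad\text{whenever }\pm Z_u\le0 .$$
For $x\le C$ this follows from (F3). For larger $x$, take the minus sign; the plus sign is symmetric.

Put $\Pi'=1(M^{(u)}\le1-x)$. Let $\psi$ be a unit eigenvector of $M$ with eigenvalue $\theta\le-x$. The eigenvector equations are
$$(M^{(u)}-\theta)\psi'=\psi_u\xi+O(N^{-1/2}),\qquad (Z_u-\theta)\psi_u=\xi^T\psi'.$$
The first gives $\|(I-\Pi')\psi'\|\le C|\psi_u|+CN^{-1/2}$. The second then gives $|\psi_u|\le|(\Pi'\xi)^T\psi'|+CN^{-1/2}$. Square, sum over $\psi$, and use Bessel's inequality and interlacing:
$$(\Pi_x^-)_{uu}\le C\ell^2k^-(x-2)/N .$$
The claim follows from (2).

Integrating over $x$ gives $g(M)_{uu}\le N^{-1+o(1)}\operatorname{tr}g(M)$ when $Z_u\le0$, and the same bound for $h$ when $Z_u\ge0$. Sum over the two sets of nodes.

**(b)** Extend $e^{i\tau M^{(u)}}v'$ by zero at $u$. For $|\tau|\le N$, it solves $\dot f=iMf$ up to an error $O(\ell/\sqrt N)$. Duhamel's formula gives $|(e^{i\tau M}v)_u|\le C\ell(1+|\tau|)/\sqrt N$, a bound that is trivial for larger $|\tau|$. Apply Fourier inversion.

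**(c)** We may assume $x\le C\ell$. Put $R=\ell^{2/3}$, $T=\{Z_u\le R-x\}$ and $U=T^c$. By (F2),
$$\frac\lambda N\sum_{u\in U}\frac1{Z_u+x-R/2}\le\frac{\lambda}{\lambda+R/4}+C\lambda e^{-R/4}\le1 .$$
Hence $Z_U-\lambda v_Uv_U^T\succeq R/2-x$, and so $M_{UU}\succeq R/2-x-4$. Every $f$ in the range of $\Pi^-_{x-1}$ has $f^T(M+x-1)f\le0$. Therefore $\|f\|\le C\ell\|I_Tf\|$.

When $T$ is empty, this proves the bound on the spectrum. In general, take $f=g(M)v$, where $g$ is a smooth cutoff equal to $1$ on the spectrum below $-x$ and to $0$ above $1-x$. Part (b) gives
$$\|\Pi_x^-v\|^2\le N^{-1+o(1)}|T|\le N^{o(1)}e^{-x^2/2}.$$

**(d)** Put $\Pi=\Pi_x^+$ and $u_j=(M+\lambda vv^T)^jv$. By (F1), $\|u_j\|\le C$ for $j\le3$. We have
$$\lambda\Pi v=\lambda(M+\lambda)^{-1}\Pi u_1,\qquad M\Pi u_j=\Pi u_{j+1}-(v^Tu_j)\lambda\Pi v .$$
The operator $\lambda(M+\lambda)^{-1}$ is a contraction on the range of $\Pi$. Thus $\|M\Pi u_j\|\le C$, and so $\|\Pi u_j\|\le C/x$, for $j=1,2$. Substituting once more gives $\lambda\|M\Pi v\|\le\|M\Pi u_1\|\le C/x$. ∎

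### A.6 Proof of Lemma 6

For fixed $x>0$, (F3) gives $d\ge c_xa(x+1)$. So there is $x\to\infty$ with $a(x)=o(d)$. Let $\psi_k$ be orthonormal eigenvectors with eigenvalues $\theta_k\ge x$. Let $\omega_k\propto a(\theta_k)\theta_k^{-2}$ sum to one. Then
$$\Gamma_{uu}/d=(1+o(1))\,N\sum_k\omega_k(M\psi_k)_u^2+o(1).$$

Put $U=\{|Z_u|\le x^{1/3}\}$, and let $\phi$ be a unit vector in the range of $\Pi_x^+$. Writing $\phi=M(M^{-1}\phi)$ and using Lemma 5(d) gives $\|I_U\phi\|\le Cx^{-2/3}$. Hence $I_UM\phi=-I_UX_0\phi+o(1)$, uniformly in $\phi$. So the diagonal of $\Gamma/d$ differs negligibly from
$$Y_u=N\sum_k\omega_k(X_0\psi_k)_u^2 .$$
The mean of $Y$ is at most $9$, so $Y$ is tight.

Take $r$ independent copies $\phi_i$ of $\sum_k\pm\sqrt{\omega_k}\psi_k$, with random signs. The average $\frac Nr\sum_i(X_0\phi_i)_u^2$ has mean $Y_u$ and variance at most $2Y_u^2/r$. With probability at least $1/2$, it is within $r^{-1/4}Y_u$ of $Y_u$ outside a fraction $O(r^{-1/2})$ of the nodes.

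Rounding $\sqrt NI_{U^c}\phi_i$ gives an integer vector $z_i=\sqrt N\phi_i+o(\sqrt N)$ with $\|z_i\|_1=o(N)$. Letting $r\to\infty$ slowly shows that $Y$ is blind.

For tightness of the inverse, pass to a subsequence on which $\max\omega_k$ converges.

*The limit is zero.* For fixed $r$, we may take the $z_i/\sqrt N$ asymptotically orthonormal, since $\mathbb E(\phi_i^T\phi_j)^2=\sum\omega_k^2\to0$ for $i\neq j$. For deterministic such vectors, the variables $r^{-1}\sum_i(X_0z_i)_u^2$ are independent over nodes outside their supports. They have mean $1+o(1)$ and variance $O(1/r)$.

Apply Chernoff's bound and take a union bound over the $e^{o(N)}$ choices. It follows that $Y_u\ge1/4$ outside a fraction $O(r^{-1/2})$ of the nodes, and $r$ is arbitrary.

*The limit is positive.* The top eigenvector $\psi$ then has weight at least $c$. Its eigenvalue satisfies $\max Z_u\le\theta\le C\ell$. Lemma 5(d) gives $(M_0-\theta)\psi=O(\ell^{-2})$.

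Now put $T=\{|Z_u|>\sqrt\ell\}$ and $U=T^c$, so that $|T|\le\ell^{-4}N$. The rows in $U$, and then the rows in $T$ together with (F4), give
$$\psi_U=-\theta^{-1}(X_0)_{UT}\psi_T+O(\ell^{-3/2}),\qquad (Z_T-\theta+\theta^{-1})\psi_T=O(\ell^{-3/2}).$$
Up to $O(\ell^{-1/4})$, the vector $\psi$ is therefore supported where $|Z_u-\theta+\theta^{-1}|\le\ell^{-5/4}/3$. By (F2), there is at most one such node $w$. Thus $\psi=\pm e_w+o(1)$.

Every off-diagonal entry of $X_0$ has modulus at least $c/\sqrt N$. Hence $Y_u\ge c$ outside $o(N)$ nodes. ∎

### A.7 Proof of Theorem 1(i)

Pass to a subsequence on which $t\to t_0\in[0,\infty]$. If $t_0=\infty$, put $b=\mu d$ and assume also that $t^{-1}\log b\to x_0\in[-\infty,\infty]$. In each of four cases, we show that $\hat S$ agrees, outside the labeled nodes, with a level set of a blind diffuse vector. Lemma 1 then finishes the proof.

Write $\tilde K=PKP$, $\pi=\Gamma\mathbb 1/\operatorname{tr}\Gamma$, and $A^+$ for the pseudoinverse. The variational formula for an inverse gives $\tilde K\preceq A^+$ and $K\preceq B^{-1}$. Since $KB\mathbb 1=\mathbb 1$, we have $PK=\tilde K(I-\pi\mathbb 1^T)$. For $t\le\sqrt\ell$, Jensen's inequality gives
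$$\Gamma^{-1}\preceq2\operatorname{diag}\big(a(M)^{-1}\big). \tag{5}$$

**Case 1: $t_0<\infty$.** Put $\Delta=(a(M)-I)/t$, so that $A=P+t\Delta$. At an unlabeled node,
$$(1+B_{uu})q_u=\mathbb 1^Tq/N-t(\Delta q)_u . \tag{6}$$
So it suffices to apply Lemma 3 to $H=(1+\mu)\Delta K$.

By (2), (5) and $(1+\mu)\tilde K\preceq A^++P\Gamma^{-1}P$, the matrix $H=(1+\mu)\Delta\tilde K(I-\pi\mathbb 1^T)$ is moderate. The matrices $a(M)$, $\Delta$ and $\Gamma$ are blind. Up to bounded rank, $H$ equals $\Delta$ times the inverse of $(a(M)+\mu\Gamma)/(1+\mu)$, and this inverse is tight. Hence $H$ is blind.

For $z=e_u-e_{u'}$, the vector in Lemma 3 is $h=(1+\mu)k$, where $(A+B)k=\Delta z$. Let $\chi\neq0$ be continuous and supported in $[1,2]$. Then
$$\chi(M)\Delta f_1+\chi(M)f_2=0,\qquad f_1=tk-z,\quad f_2=(I+B)k .$$
The functions representing $\chi(M)\Delta$ and $\chi(M)$ have linearly independent limits.

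Enlarge $E$ by $u$, $u'$ and the nodes with $\Gamma_{ww}>C'$, where $C'$ is a large constant. Lemma 4 gives
$$\sum_i|f_i(u)|\le\|\langle M\rangle e_u\|\sum_i\|\langle M\rangle^{-1}f_i\|\le C\langle Z_u\rangle\|I_{E^c}h\| . \tag{7}$$
The left side is at least $|tk_u-1|+|k_u|\ge c$, and $Z$ is tight. This verifies Lemma 3.

**Case 2: $t_0=\infty$ and $x_0$ is finite.** Apply (3) with an interval to the right of $\max(x_0,0)+1$ and with $E=\{B_{uu}<cb\}$. By Lemma 6, this set is small enough when $c$ is small. We obtain
$$A+B\succeq cb\,\langle M\rangle^{-2}. \tag{8}$$
So $H=bK$ is moderate.

The matrix $Q=b(a(M)+b)^{-1}$ differs negligibly from $1(M<x_0)$. Up to rank one,
$$H=Q^{1/2}\big(I-Q+Q^{1/2}(\Gamma/d)Q^{1/2}\big)^{-1}Q^{1/2}.$$
The middle matrix is at least $\kappa$ on a subspace of codimension $\#\{u:\Gamma_{uu}<\kappa d\}$, for $\kappa<1$. Its inverse is therefore tight, and $H$ is blind by Lemma 6.

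For $h=bKz$, put $f_1=h$ and $f_2=(\Gamma/d)h-z$. Let $\chi$ be a sum of two bumps, one on each side of $x_0$, whose supports avoid $0$ and $x_0$. Then
$$\frac{\chi a}{a+b}(M)f_1+\frac{\chi b}{a+b}(M)f_2=0 .$$
The two functions converge uniformly to the two bumps. So (7) holds again, after enlarging $E$ by $u$, $u'$ and the nodes with $\Gamma_{ww}>C'd$. Its left side is bounded below whenever $\Gamma_{uu}/d$ is bounded. Lemma 3 applies.

**Case 3: $x_0=-\infty$.** The vectors $q$ and $\tilde Ky$ differ by a constant. We apply Lemma 2 to a rescaling of $\tilde Ky$. Put $\Theta=\|\langle M\rangle^{-2}\tilde K\langle M\rangle^{-2}\|_F$. By (2),
$$\|\tilde K\|_F\le N^{o(1)}\Theta,\qquad \operatorname{tr}\tilde K\le C\sqrt N\,\Theta .$$

*The bulk is suppressed.* Fix $x>0$. Consider the vectors in the range of $\Pi^-_{x+1}$ that vanish where $B_{uu}>C'b$. By (F3) and Lemma 6, they form a space of dimension at least $c_xN$ when $C'$ is large. On this space, $A+B\preceq a(-x-1)+C'b=o(a(-x))$.

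Hence $a(-x)\operatorname{tr}\tilde K/N\to\infty$. We can therefore choose $x\to\infty$ with $a(-x)\Theta/\sqrt N\to\infty$. Let $\Pi=1(|M|<x)$. Since $\tilde KA\tilde K\preceq\tilde K$, every vector $z$ satisfies
$$\|\Pi\tilde Kz\|^2\le\frac{z^T\tilde Kz}{a(-x)}=o\Big(\frac{\Theta}{\sqrt N}\Big)\,z^T\tilde Kz . \tag{9}$$

*The noise is large.* Put $\varphi(r)=(a(-r)+b)^{-1}$, and let $r\ge1$ satisfy $k^-(r)\ge1$. Lemma 5(a) gives $\operatorname{tr}(\Pi_r^-B)\le N^{o(1)}b\,k^-(r)$. So half of the eigenvectors $\psi$ with eigenvalue at most $-r$ satisfy
$$\psi^TK\psi\ge\frac1{\psi^T(A+B)\psi}\ge N^{-o(1)}\varphi(r).$$
With (2), this yields
$$\varphi(r)\le N^{-1/2+o(1)}e^{r^2/4}\,\Theta . \tag{10}$$

*The signal is small.* Inequality (8) holds in this case too, so $K\preceq N^{o(1)}(A+b)^{-1}$. Fix $\alpha<\alpha'<\beta$. Let $v'=g(M)v$ for any function with $|g|\le1$; note that $v'\perp\mathbb 1$.

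We bound $v'^T(A+b)^{-1}v'$ by splitting the spectrum. Eigenvalues above $-\sqrt{\alpha'}\ell$ contribute at most $\varphi(\sqrt{\alpha'}\ell)$. Cut the rest into unit windows. By Lemma 5(c), a window with lowest eigenvalue $-r$ contributes at most $N^{o(1)}e^{-r^2/2}\varphi(r)$. By (10),
$$v'^T\tilde Kv'\le N^{(\alpha'-1)/2+o(1)}\Theta,\qquad \|\tilde Kv'\|^2\le N^{(\alpha'-1)/2+o(1)}\Theta^2 . \tag{11}$$
It follows that $\mathbb E\,y^T\tilde Ky\le C\epsilon\sqrt N\Theta$. Using (9), (1) and Cauchy–Schwarz for the form $\tilde K$, we get
$$\mathbb E\|\Pi\tilde Ky\|^2=o(\epsilon\Theta^2),\qquad \mathbb E(v'^T\tilde Ky)^2\le\epsilon\Theta^2\big(N^{-c}+N^{\alpha'-\beta+o(1)}\big).$$
These give the hypotheses of Lemma 2 in probability, provided that $\|\langle M\rangle^{-2}\tilde Ky\|/(\sqrt\epsilon\,\Theta)$ is bounded away from zero in probability.

To prove this last bound, let $\xi$ be an independent standard Gaussian vector and put $h=\tilde K\langle M\rangle^{-2}\xi$. Then $\|\langle M\rangle^{-2}h\|/\Theta$ is bounded away from zero in probability. By (9) and (11), $\mathbb E\|\Pi h\|^2=o(\Theta^2)$ and $\mathbb E(v'^Th)^2\le N^{-c}\Theta^2$. So Lemma 2 applies to $\sqrt Nh/\|\langle M\rangle^{-2}h\|$.

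Kolmogorov–Rogozin, applied to the labels, now shows that $|h^Ty|/(\sqrt\epsilon\,\Theta)$ is bounded away from zero in probability. Given $y$, the variable $h^Ty$ is a centered Gaussian with standard deviation $\|\langle M\rangle^{-2}\tilde Ky\|$. This proves the required bound.

**Case 4: $x_0=+\infty$.** Put $r=Aq$. At unlabeled nodes, $q_u=-r_u/B_{uu}$, so it suffices to study $r$.

Fix $x\ge1$. Apply (3) with $J=[x+1,x+2]$, letting $E$ consist of the labeled nodes and those with $B_{uu}<cb$. This gives
$$\|\langle M\rangle^{-1}q\|\le C_x\Big(\frac{\|\langle M\rangle^{-2}r\|}{a(x+1)}+\frac{\|r\|}b\Big). \tag{12}$$
Also $\|1(M<x)r\|\le C_xa(x)\|\langle M\rangle^{-1}q\|$. Therefore
$$\|1(M<x)r\|\le C_xe^{-t/2}\|r\| . \tag{13}$$

We claim that $\|r\|\le Ct^4\|\langle M\rangle^{-2}r\|$ with high probability. For $t\ge\sqrt\ell$, this follows from $\|M\|\le C\ell$.

For $t<\sqrt\ell$, (2) and (5) show that $A$, $\Gamma^{\pm1}$ and $e^{t|M|}$ have norm $N^{o(1)}$ and normalized Schatten $8$-norm at most $e^{Ct^2}$. Also $\mu=b/d\ge e^{-Ct^2}$. Use $K\preceq B^{-1}$, Hölder's inequality, (1) and Markov's inequality. With high probability,
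$$\|e^{t|M|}r\|\le e^{Ct^2}\sqrt m/\mu,\qquad y^T(A+B)y\le e^{Ct^2}m\mu,\qquad\|\langle M\rangle y\|\le e^{Ct^2}\sqrt m .$$
Since $\|y\|^2\ge2m$,
$$\|\langle M\rangle^{-1}q\|\ge\frac{y^TKy}{\|\langle M\rangle y\|}\ge\frac{\|y\|^4}{y^T(A+B)y\;\|\langle M\rangle y\|}\ge e^{-Ct^2}\frac{\sqrt m}\mu .$$
By (12) with $x=1$, the same lower bound holds for $\|r\|$. Thus $\|e^{t|M|}r\|\le e^{Ct^2}\|r\|$. So at least half of the norm of $r$ lies in $|M|\le C't$, which proves the claim.

By the claim and (13), there is $x\to\infty$ with $\|1(M<x)r\|=o(\|\langle M\rangle^{-2}r\|)$ in probability. Lemma 2 applies to a rescaling of $\Pi_x^+r$, its correlation hypotheses being supplied by Lemma 5(d). The same rescaling of $r$ is therefore blind and diffuse. ∎

### A.8 Proof of Theorem 1(ii)

Here $t=(\sqrt\beta/2+o(1))\ell$, and $a(\theta)=e^{t\theta}(1+O(N^{-1/2+o(1)}))$ for $\theta=O(\ell)$. Put $\Phi=e^{t\lambda}$. Then
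$$e^{t^2}=N^{\beta/2+o(1)},\qquad\Phi=N^{\sqrt{\alpha\beta}+o(1)} .$$
Since $\pi^Tq=0$, as $\mu\to0$ the vector $q$ tends to $q^0=A^+y-(\pi^TA^+y)\mathbb 1$. For each $N$ there are finitely many connected graphs and labelings, so this convergence is uniform. It therefore suffices to show that $q^0=\epsilon\vartheta(\sigma+o(\sqrt N))$ in probability, for a scalar $\vartheta=N^{o(1)}\Phi>0$.

*Noise.* By (2) and Lemma 5(c), $\operatorname{tr}a(M)^{-2}\le N^{o(1)}(Ne^{2t^2}+\Phi^2)$. Jensen's inequality and Lemma 5(a) give
$$\|A^+\pi\|^2\le\sum_u\pi_u(a(M)^{-2})_{uu}\le N^{-1+o(1)}\operatorname{tr}a(M)^{-2}.$$
Thus $\mathbb E\|q^0-\mathbb Eq^0\|^2$, divided by $\epsilon^2\Phi^2N$, is at most
$$N^{2\beta-2\sqrt{\alpha\beta}+o(1)}+N^{o(1)}/m\le N^{-c}.$$
It remains to prove that $A^+v=\vartheta(v+o(1))$ and $\pi^TA^+v=o(\vartheta/\sqrt N)$.

*Truncation.* Multiply $1/a$ by a smooth cutoff that equals one on $[-\lambda-\ell^{2/3},\ell+5]$ and vanishes at distance one from this interval. Call the result $g$. Then $\|g\|_{C^3}$ and $\int|\hat g(\tau)|(1+|\tau|)\,d\tau$ are at most $N^{o(1)}\Phi$.

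Lemma 5(c) gives $\|A^+v-g(M)v\|\le N^{o(1)}e^{t^2}$. By (2),
$$\|\pi\|\le\frac{\|A\|_F}{\operatorname{tr}A}\le N^{-1/2+\beta/4+o(1)} .$$
Since $\Phi\ge N^\beta$ for large $N$, we may replace $A^+v$ by $g(M)v$ in both assertions.

*Direction.* Put $\Pi^0=1(|M_0|\le\lambda/2)$, $v'=\Pi^0v$ and $M'=M_0-\lambda v'v'^T$. The projection $I-\Pi^0$ has rank at most $N^{1-c}$ and is independent of $v$. So, with high probability, $\|v-v'\|+\|M-M'\|\le N^{-c}$. Fourier inversion then gives $g(M)v=g(M')v'+O(N^{-c}\Phi)$.

The range of $\Pi^0$ is invariant under $M'$. On it, $M'$ has at most one eigenvalue below $-\lambda/2$. Since $\|(M'+\lambda)v'\|=O(1)$, it has exactly one, $\theta_*=-\lambda+O(1)$, with eigenvector $v+o(1)$. The other eigenvalues contribute $O(\Phi^{1/2})$. This proves the first assertion with $\vartheta=1/a(\theta_*)$.

*Offset.* Let $\pi_0$ be the diagonal of $e^{tM_0}$, normalized to sum to one. Apply Duhamel's formula separately to the two perturbations in (F1). With Hölder's inequality, this bounds the trace norm of $e^{tM}-e^{tM_0}$ by
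$$N^{o(1)}\big(N^{-1/4}\operatorname{tr}e^{tM_0}+e^{t\ell}\big).$$
As $\operatorname{tr}e^{tM_0}=N^{1+o(1)}e^{t^2/2}$ and $t<\ell/2$, we get $\|\pi-\pi_0\|_1\le N^{-1/4+o(1)}$. Lemma 5(b) now gives $|(\pi-\pi_0)^Tg(M)v|\le N^{-3/4+o(1)}\Phi$.

Finally, $v$ is independent of $(\pi_0,M_0)$. By Hoeffding's inequality, with high probability $|\pi_0^Te^{i\tau M_0}v|\le C\ell\|\pi_0\|/\sqrt N$ for all $|\tau|\le N$. Duhamel's formula and (F1) give
$$|\pi_0^Te^{i\tau M}v|\le(1+|\tau|)N^{-1/4+o(1)}\|\pi_0\| ,$$
which is trivial for $|\tau|>N$. The norm of $\pi_0$ obeys the same bound as that of $\pi$. Hence
$$|\pi_0^Tg(M)v|\le N^{-1/2-(1-\beta)/4+o(1)}\Phi ,$$
which proves the second assertion. ∎

### A.9 Proof of Proposition 1

With high probability, $\|X-\lambda vv^T\|\le C$, $\max|Z_u|\le C\ell$ and $\|M\|_F^2\le CN$. In particular $\|M\|\le N^{1/2-c}$. Since $t\asymp N^{-1/2}$, we have $\Delta=(I+o(1))M$ and $\Gamma=I+O(\ell/\sqrt N)$, where $\Delta$ is as in Case 1.

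Put $q'=(1+\mu)Pq$. From $\pi^Tq=0$ we get $\|q\|\le2\|Pq\|$. Projecting $(A+B)q=y$ with $P$ gives
$$\|q'-y\|\le t\|\Delta q'\|+C\ell N^{-1/2}\|q'\| .$$
Multiplying by $\|\Delta\|$ yields $\Delta q'=My+o(\|My\|+\|y\|)$. By (1), this error is $o(\sqrt m)$ in probability, uniformly in $\mu$.

Condition on $\sigma$ and the labels. With high probability, $\|y\|_\infty\le C$ and $\|y\|^2\sim2m$. At unlabeled nodes, the variables $(My)_u=-\sum_wX_{uw}y_w$ are independent. Their variance is $(1+o(1))\epsilon$, and their mean has modulus $\lambda\epsilon=o(\sqrt\epsilon)$.

So on each class, the empirical law of $(\Delta q')_u/\sqrt\epsilon$ converges to the standard Gaussian. Every level set $T$ of $\Delta q'$ therefore has $\sigma(T)=o(N)$. By (6), $\hat S$ agrees with such a set outside the labeled nodes. ∎
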